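# The Cost of Derandomizing a Random Switching Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vovk (1999) learns the switching rate of the Fixed-Share algorithm by giving it a prior and applying the Aggregating Algorithm (AA). We study the cost of this construction in the log-loss game, for a fixed number of experts and a known horizon $T$. With three or more experts, a one-pass algorithm, even a randomized one, needs $\Omega(T^{1/4})$ bits of memory to approximate the AA's prediction within any constant less than $1/2$. For $1\le R\ll T$, it needs $\Omega((T/R)^{1/4})$ bits to estimate the AA's loss within $R$, or to find a switching rate whose loss is within $R$ of the best. These bounds are attained up to logarithmic factors, provided that at each trial some expert loses at most $T$. Under the same proviso, $O(\log^3T)$ bits suffice for two experts. The upper bounds come from a zero-free region for the weights, which for three or more experts is the interior of a parabola and is optimal. We also confirm Vovk's suggestion that exact predictions cannot be computed in constant time per trial: a real-number machine with analytic operations needs $\Omega(T\log T)$ steps for $T$ trials. The lower bounds concern computing these quantities, and not attaining the AA's loss bounds by other means.

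**Keywords:** prediction with expert advice, tracking the best expert, memory lower bounds, zeros of partition functions

## 1. Introduction

A learner who does not know the right value of a parameter can average over all its values. This usually adds little to the loss, but it replaces a few weights by a few functions of the parameter, and these functions have to be stored and updated. This paper asks how expensive that is in one basic case.

The parameter is the switching rate $\alpha$ of the Fixed-Share algorithm (Herbster & Warmuth, 1998). Vovk (1999) averages over $\alpha$ with the Aggregating Algorithm (AA), both for tracking the best expert and for merging overconfident experts. His implementations spend time $O(t)$ at trial $t$. In Section 4.2 of that paper he suggests that constant time may be impossible, even with exact operations on real numbers such as exponentiation. In Section 6.3 he proposes, as a practical compromise, to retain only a few rates near the one of largest weight.

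The standard economy since then has been discretization. Monteleoni and Jaakkola (2003) use a grid of $O(\sqrt T)$ rates for $T$ trials, and de Rooij and van Erven (2009) give an explicit grid that can be refined on-line. A grid of $O(\sqrt{T/R})$ rates is enough to contain one whose loss is within $R$ of the best. For exact computation, Orabona (2026) evaluates two-asset universal portfolios, which are close relatives of the algorithm for overconfident experts, in $O(T\log^2T)$ operations. We know of no earlier lower bounds for these computations. The known memory lower bounds for expert advice (Srinivas et al., 2022; Peng & Rubinstein, 2023) rely on a large pool of experts.

Our main results, Theorems 1 and 2, show that in the log-loss game the right exponent for memory is $1/4$ whenever the number of experts is fixed and at least three. The lower bound applies to every one-pass method, so no rule for retaining a few rates can always reproduce the AA's predictions, even roughly. The upper bound improves on the square-root grids, and it becomes polylogarithmic for two experts. Theorem 3 explains this difference by locating the complex zeros of the weights. Theorem 4 proves Vovk's suggestion about time for both of his algorithms.

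*Remark 1.* Reproducing an algorithm can be harder than matching the order of its regret. For example, Jouanne, Santoni, and Scullin (2026) obtain logarithmic regret in portfolio selection with time per trial independent of $T$. Our lower bounds do not exclude results of that kind.

For other ways of learning the switching rate, see Volf and Willems (1998) and Koolen and de Rooij (2013).

## 2. Algorithms with a random switching rate

### 2.1. Protocol

There are $n\ge2$ experts. At trial $t$, expert $i$ announces a probability $\xi_t(i)\in[0,1]$ for the outcome 1, Learner announces a probability $\gamma_t$, and Reality announces $\omega_t\in\{0,1\}$. The loss of a prediction is minus the logarithm of the probability it gives to $\omega_t$. Write $p_t(i)$ for the probability that expert $i$ gives to $\omega_t$, and call it his *likelihood*.

The prior $\pi$ on $\alpha\in[0,1]$ has density proportional to $\alpha^{\epsilon-1}(1-\alpha)^{\epsilon'-1}$, where $0<\epsilon,\epsilon'\le1$. Vovk's prior has $\epsilon'=1$, and the uniform and Jeffreys priors are also included. Implicit constants may depend on $n,\epsilon,\epsilon'$.

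### 2.2. Description of the algorithms

Let $A(\alpha)$ be the $n\times n$ matrix with $1-\alpha$ on the diagonal and $\alpha/(n-1)$ elsewhere. The *tracking algorithm* (Vovk, 1999, Algorithm 6) has weights

$$w_0(i,\alpha)=1/n,\qquad w_t(\cdot,\alpha)=A(\alpha)\operatorname{diag}(p_t)\,w_{t-1}(\cdot,\alpha).\tag{1}$$

The *overconfidence algorithm* (his Algorithm 5) has the same initial weights and the update

$$w_t(i,\alpha)=w_{t-1}(i,\alpha)\big((1-\alpha)p_t(i)+\alpha/2\big).\tag{2}$$

In both cases put $Z_t(\alpha)=\sum_iw_t(i,\alpha)$ and $Z_t=\int Z_t(\alpha)\,\pi(d\alpha)$. The algorithm gives probability $Z_t/Z_{t-1}$ to $\omega_t$.

Unless both algorithms are mentioned, "AA" means the tracking algorithm. Its prediction is

$$\gamma_t=\frac{\sum_i\xi_t(i)W_{t-1}(i)}{\sum_iW_{t-1}(i)},\qquad W_t(i)=\int w_t(i,\alpha)\,\pi(d\alpha).\tag{3}$$

Its loss is $\mathrm{Loss}_T(\mathrm{AA})=-\ln Z_T$, and the loss of Fixed-Share with rate $\alpha$ is $\mathrm{Loss}_T(\alpha)=-\ln Z_T(\alpha)$.

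We use three further coordinates for the rate:

$$z=\frac{\alpha}{(n-1)(1-\alpha)},\qquad \theta=\ln z,\qquad y=1/z.$$

If $k(E)$ is the number of switches in a sequence of experts $E=e_1,\dots,e_T$, then

$$Z_T(\alpha)=\frac{(1-\alpha)^{T-1}}{n}\sum_Ez^{k(E)}\prod_{t=1}^Tp_t(e_t).\tag{4}$$

We call the sum in (4) the *path sum*.

## 3. Results

### 3.1. Memory

A *one-pass algorithm with $S$ bits* knows $T$ and is in one of $2^S$ states between trials. Its transitions and outputs may depend in any way on the trial number, the state, the current input, and a random seed. The seed is stored free of charge. We consider three tasks, to be performed after trial $T$.

- *Prediction within $\delta$:* given $\xi_{T+1}$, output $\gamma_{T+1}$ with error at most $\delta$.
- *Evaluation within $R$:* output $\mathrm{Loss}_T(\mathrm{AA})$ with error at most $R$.
- *Tuning within $R$:* output $\alpha$ such that $\mathrm{Loss}_T(\alpha)\le\min_{\alpha'}\mathrm{Loss}_T(\alpha')+R$.

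The last task does not involve the prior. The data are *admissible* if $\max_ip_t(i)\ge e^{-T}$ for all $t\le T$. This condition keeps the AA's loss in a polynomial range. An algorithm *solves* a task if it succeeds with probability at least $0.9$ on each admissible sequence.

**Theorem 1.** *Let $n\ge3$ and $0\le\delta<1/2$. There are $c,C>0$, depending only on $n$ and $\delta$, for which the following hold.*

*(a) If $T\ge C$, a one-pass algorithm solving prediction within $\delta$ has at least $cT^{1/4}$ bits.*

*(b) If $R\ge1$ and $T\ge CR$, a one-pass algorithm solving evaluation or tuning within $R$ has at least $c(T/R)^{1/4}$ bits.*

**Theorem 2.** *Fix $n\ge2$. There are deterministic one-pass algorithms with the following guarantees on admissible data.*

*(a) With $O(T^{1/4}\log^2T)$ bits, all three tasks are solved within $O(T^{-2})$, and all earlier predictions are produced with the same accuracy. For $n=2$, $O(\log^3T)$ bits suffice.*

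*(b) For $1\le R\le T$, evaluation and tuning are solved within $R$ with $O((T/R)^{1/4}\log^3T)$ bits.*

Ignoring logarithms, for $n\ge3$ and $S\le T^{1/4}$ the best accuracy of tuning with $S$ bits is therefore $T/S^4$. The usual guarantee for a grid of $S$ rates is $T/S^2$.

### 3.2. Zeros of the weights

The weights (1) make sense for complex $y$, through $\alpha=(n-1)/(y+n-1)$. Put

$$\Pi=\{y\in\mathbb C:(\operatorname{Im}y)^2<4\operatorname{Re}y\}=\{y:|y-1|<1+\operatorname{Re}y\}.$$

**Theorem 3.** *Suppose that no vector $p_t$ is zero. Then the tracking weights $w_t(i,\alpha)$ and their sums $Z_t(\alpha)$ do not vanish for $y\in\Pi$. If $n=2$, they do not vanish for $\operatorname{Re}y>0$. If $n\ge3$, every boundary point of $\Pi$ is a limit of zeros of $Z_t(\alpha)$, as $t$ and the data vary.*

*Remark 2.* Here is an informal explanation of the exponent. At a small rate $\alpha$ the parabola has relative width of order $\sqrt\alpha$, so the log-weights have no features on a finer relative scale. On the other hand, $T$ trials resolve the rate only to relative precision $1/\sqrt{\alpha T}$. The number of features that matter between $\alpha$ and $2\alpha$ is thus about $\min(\alpha^{-1/2},\sqrt{\alpha T})$. This is largest at $\alpha=T^{-1/2}$, where it equals $T^{1/4}$.

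*Remark 3.* The path sum is the partition function of a Potts chain in an arbitrary external field. For constant fields its zeros have been studied by, e.g., Ghulghazaryan and Ananikian (2003), and Han and Marcus (2006) study analyticity for hidden Markov chains. Excluding zeros by controlling angles, and then approximating the logarithm by a polynomial of low degree, is the method of Barvinok (2016).

### 3.3. Time

An *analytic machine* is a deterministic random access machine whose cells hold real numbers. It has a countable set of operations, each a real-analytic function of at most two variables on an open domain. Examples are copying, arithmetic, $\exp$, and $\ln$. It can also take integer parts, branch on comparisons, and use stored integers as addresses.

Its memory is unlimited, and its program and initial memory may depend on $T$. The inputs of each trial are placed in memory when they are announced, and $\gamma_t$ must be output before trial $t+1$.

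**Theorem 4.** *Let $n\ge2$ and let $T$ be a power of 2. Suppose an analytic machine outputs the exact predictions $\gamma_1,\dots,\gamma_T$ of the tracking algorithm, or of the overconfidence algorithm. When all outcomes are 1, it executes at least*

$$\frac{n-1}{4}\,T\log_2T-nT$$

*instructions for almost every choice of the experts' predictions in $]0,1[^{\,nT}$.*

For fixed $n$ this is within a factor $O(\log T)$ of optimal, as Section 4.2 shows.

## 4. Explicit algorithms

### 4.1. An algorithm with small memory

We run Fixed-Share at a fixed set of rates, the *nodes*, and interpolate between them. At small rates we interpolate the weights, and at large rates their logarithms. For Theorem 2(a) take $R=1$ in what follows.

Put $\alpha_1=1-T^{-3/\epsilon'}$ and

$$\begin{aligned}\alpha_0&=\tfrac14\sqrt{R/T},& a(y)&=\tfrac12\min(y,\sqrt y)&&\text{if }n\ge3,\\ \alpha_0&=T^{-3/\epsilon},& a(y)&=\tfrac12y&&\text{if }n=2.\end{aligned}$$

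Cover the range of $y$ corresponding to $[\alpha_0,\alpha_1]$ by *cells* $[y-a(y)/2,\,y+a(y)/2]$ centred in that range. This takes $O((T/R)^{1/4}+\log T)$ cells if $n\ge3$, and $O(\log T)$ cells if $n=2$.

The *Chebyshev points* of an interval are the zeros of a Chebyshev polynomial, rescaled to that interval. Let $C_0$ be a large constant. The nodes are $\lceil C_0\ln T\rceil$ Chebyshev points in each cell and, if $n\ge3$, a further $\lceil C_0T^{1/4}\ln T\rceil$ Chebyshev points in $[0,\alpha_0]$.

**Algorithm A.** Learner stores $\ln w_0(i,\alpha)$ for all experts and nodes. At every trial Learner:

1. reconstructs the weights on $[\alpha_0,\alpha_1]$, by interpolating their logarithms by a polynomial in $y$ on each cell;
2. if $n\ge3$, reconstructs them on $[0,\alpha_0]$, by interpolating the weights themselves by a polynomial in $\alpha$;
3. sets them to zero elsewhere and predicts by (3);
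4. divides $p_t$ by its largest entry, and adds the logarithm of that entry to a separate register;
5. applies (1) at the nodes, and rounds all stored logarithms to multiples of $T^{-6}$.

### 4.2. A fast exact algorithm

The following is a matrix version of the divide-and-conquer computation in Orabona (2026, Proposition 28). It applies to both (1) and (2).

**Algorithm B.** The input is a block of trials $t+1,\dots,t+\ell$, where $\ell$ is a power of 2, together with the moments $\int w_t(i,\alpha)\alpha^k\pi(d\alpha)$ for $k\le\ell$. The algorithm makes the predictions for the block. It returns the matrix polynomial, of degree at most $\ell$, that carries $w_t$ to $w_{t+\ell}$.

1. If $\ell=1$, predict from the moments, read the outcome, and return the update matrix.
2. Otherwise process the first half of the block, obtaining a matrix $Q_1$.
3. Compute the moments of $Q_1w_t$ of order at most $\ell/2$.
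4. Process the second half, obtaining $Q_2$, and return $Q_2Q_1$.

Step 3 and the final product take $O(n^3)$ convolutions of length $O(\ell)$. The initial moments are those of a beta distribution. With the fast Fourier transform, $T$ trials therefore cost $O(T\log^2T)$ operations for fixed $n$.

## 5. Proofs

### 5.1. Preliminary results

Part (c) of the first lemma is due to Monteleoni and Jaakkola (2003).

**Lemma 1.** *Let $F(\alpha)=\sum_{k=0}^tc_k\alpha^k(1-\alpha)^{t-k}$, where $t\le T$ and the $c_k\ge0$ are not all zero. Let $\|F\|=F(\hat\alpha)$ be its maximum on $[0,1]$. Then*

*(a) $\|F\|\le O(T)\int F\,d\pi$;*

*(b) $|F(\alpha)|\le(|\alpha|+|1-\alpha|)^T\|F\|$ for complex $\alpha$;*

*(c) $\ln\dfrac{\|F\|}{F(\alpha)}\le T\dfrac{(\hat\alpha-\alpha)^2}{\alpha(1-\alpha)}$ for $0<\alpha<1$.*

**Proof:** (a) The function $\alpha^k(1-\alpha)^{t-k}$ is at most $1/\binom tk$, which is $t+1$ times its integral over $[0,1]$. The density of $\pi$ is bounded away from zero.

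(b) With $s=|\alpha|+|1-\alpha|\ge1$ we have $|F(\alpha)|\le s^tF(|\alpha|/s)$.

(c) The terms of $F(\hat\alpha)/\|F\|$ form a distribution on $k$ with mean $t\hat\alpha$. This follows from $F'(\hat\alpha)=0$ if $\hat\alpha$ is interior, and is obvious otherwise. By Jensen's inequality, the left-hand side is at most $t$ times the Kullback–Leibler divergence of the Bernoulli law $\hat\alpha$ from the Bernoulli law $\alpha$. That divergence is at most the $\chi^2$ divergence $(\hat\alpha-\alpha)^2/(\alpha(1-\alpha))$. □

The next lemma will let us give the log-likelihood a sharp bend at a chosen value $\tau$ of $\theta$. Let $D\ge2$ be an integer, $\theta_0=-2\ln D-1$, and $\tau\in[\theta_0,\theta_0+1]$. With $z=e^\theta$, define

$$u_0=v_0=1,\qquad u_{s+1}=e^{\theta-\tau}\left(u_s+\frac{v_s}D\right),\qquad v_{s+1}=v_s+Dz\,u_s,\tag{5}$$

and put $f_\tau(\theta)=\ln(u_D+v_D)$.

**Lemma 2.** *The function $f_\tau$ is convex on $\mathbb R$, and $0\le f_\tau'\le D$. Let $d=|\theta-\tau|>0$.*

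*(a) Suppose $\theta\le\theta_0+1$. Then $u_D/v_D\le2/(Dd)$ if $\theta<\tau$, and $v_D/u_D\le2/(Dd)$ if $\theta>\tau$.*

*(b) If $\theta\in[\theta_0,\theta_0+1]$, then $|f_\tau'(\theta)-D\mathbf 1_{\theta>\tau}|\le20/(Dd^2)$.*

**Proof:** The first assertion holds because $u_D+v_D$ is a polynomial in $e^\theta$ of degree at most $D$ with non-negative coefficients.

Let $\theta\le\theta_0+1$, so that $Dz\le1/D$. Call $v$ the leader if $\theta<\tau$, and $u$ the leader otherwise. Let $\rho_s$ be the ratio of the other sequence to the leader. In both cases (5) gives $\rho_{s+1}\le e^{-d}(\rho_s+1/D)$, whence

$$\rho_s\le e^{-sd}+\frac1{Dd}.$$

Since $e^{-Dd}\le1/(Dd)$, this proves (a).

At step $s$ the leader is multiplied by $e^{(\theta-\tau)^+}$ and by a number in $[1,1+\rho_s/D]$. In case (b) we have $d\le1$, and so

$$0\le f_\tau(\theta)-D(\theta-\tau)^+\le\frac1D\sum_{s<D}\rho_s+\rho_D\le\frac{1+1/d}{D}+\frac3{Dd}\le\frac5{Dd}.$$

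Apply this at $\theta$ and at $(\theta+\tau)/2$, and compare $f'_\tau(\theta)$ with the slope of the chord between these points. Convexity gives $f'_\tau(\theta)\le20/(Dd^2)$ if $\theta<\tau$, and $f'_\tau(\theta)\ge D-20/(Dd^2)$ if $\theta>\tau$. □

### 5.2. Proof of Theorem 1

We use the standard reduction from the index problem (see Kremer, Nisan, & Ron, 1999). A first phase of the data encodes $m$ signs, and a second phase recovers any chosen one. All outcomes are 1, so $p_t=\xi_t$. Experts other than 1, 2, 3 always have likelihood zero. Every $p_t$ has largest entry 1, so the data are admissible.

*Races.* A trial is *pinned* to expert $i$ if $p_t$ is the $i$th unit vector. A pinned trial that follows another pinned trial multiplies the path sum by $z$ if the expert changes, and by 1 otherwise.

A *race with threshold $\tau$* is a block of trials numbered $0,\dots,D+1$ that follows a pinned trial. Rename experts 1, 2, 3, by a fixed rule, so that the preceding trial is pinned to 2. The *runner* at trial $s$ is expert 1 for even $s$ and expert 2 for odd $s$. For $s\le D$ only the runner and expert 3 have positive likelihoods. The ratio of the runner's likelihood to that of expert 3 is

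$$D\quad(s=0),\qquad e^{-\tau}\quad(0<s<D),\qquad e^{-\tau}/D\quad(s=D).$$

Trial $D+1$ is pinned to its runner.

Consider the parts of the path sum that end at the runner and at expert 3, divided by the path sum before the race. By induction using (5), after trial $s<D$ they equal $zDu_s$ and $zv_s$, up to a common factor independent of $\theta$. After trial $D$ they equal $zu_D$ and $zv_D$ in the same sense. A race therefore multiplies the path sum by a constant times $e^{2\theta+f_\tau(\theta)}$. An *unfinished* race, which omits trial $D+1$, multiplies it by a constant times $e^{\theta+f_\tau(\theta)}$.

*Parameters.* For part (a) put $R=1$. Let $K\ge2^{13}$ be a constant, to be chosen in terms of $\delta$, and set

$$r=16\lceil R\rceil,\qquad D=\left\lfloor\left(\frac{(n-1)(T-1)K}{32r}\right)^{1/4}\right\rfloor,\qquad h=\frac KD,\qquad m=\left\lfloor\frac1{6h}\right\rfloor-1.$$

By taking $C$ large we may assume that $D$ is as large as we wish in terms of $n$, $K$, and $\delta$. Then $m=\Omega((T/R)^{1/4})$. Put $\theta_j=\theta_0+6hj$ for $j=1,\dots,m$.

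Write $\alpha(\theta)=(n-1)e^\theta/(1+(n-1)e^\theta)$ and $G(\theta)=(T-1)\alpha(\theta)/(rD)$. The function $G$ is positive and increasing. On $[\theta_0-1,\theta_0+2]$ we have $e^{-2}\le D^2e^\theta\le e$, and $G'(\theta)=(1+o(1))\,32D^2e^\theta/h$ uniformly as $D\to\infty$. Hence

$$4/h\le G'(\theta)\le128/h\qquad\text{on }[\theta_0-1,\theta_0+2].\tag{6}$$

*First phase.* Let $b\in\{-1,1\}^m$. Start with one pinned trial. Then, for each $j$, run $r$ races with threshold $\tau_j=\theta_j-2hb_j$. Put

$$\sigma(\theta)=\frac1D\sum_{j=1}^mf'_{\tau_j}(\theta).$$

This function is nondecreasing, with values in $[0,m]$.

The distances from a point $\theta_j\pm h$ to the thresholds are odd multiples of $h$, and each multiple occurs at most twice. By Lemma 2(b), $\sigma(\theta_j\pm h)$ differs from the number of thresholds to the left of that point by at most

$$\frac{40}{K^2}\sum_{l\ge1\text{ odd}}l^{-2}=\frac{5\pi^2}{K^2}\le\frac18.$$

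That number is $j-\frac12+\frac12b_j$.

Fix $j$, and put $\sigma_j=\sigma-j+\frac12$ and $d=|\theta-\theta_j|$. We claim that

$$b_j\sigma_j(\theta)\ge\frac38\quad\text{if }d\le h,\qquad\qquad|\sigma_j(\theta)|\le\frac{2\min(d,1)}h\quad\text{if }d\ge h.\tag{7}$$

The first inequality follows from monotonicity. For the second, let $l=\lceil d/(6h)\rceil$ and compare $\theta$ with $\theta_{j-l}-h$ and $\theta_{j+l}+h$. If an index is out of range, use $0\le\sigma\le m$ instead. This gives $|\sigma_j(\theta)|\le l+5/8\le2d/h$. Also $|\sigma_j|\le m\le2/h$.

*Second phase.* Fill the remaining time, up to trial $T$, with pinned trials. The expert changes at the first $k$ of them and never afterwards, where

$$k=\left\lfloor rD\left(G(\theta_j)-j+\tfrac12\right)\right\rfloor-2rm.$$

By (6), $G(\theta_j)\ge4/h\ge24m$, so $k\ge0$. Both $k$ and the length of the first phase are $O(rD^2)=O(T/D^2)$. There is thus room for this continuation and for the two modifications below. None of these continuations depends on $b$.

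Let $e^{\Phi}$ be the posterior density of $\theta$ after trial $T$. By (4),

$$\Phi'(\theta)=k+2rm+rD\sigma(\theta)-(T-1)\alpha(\theta)+\big(\epsilon(1-\alpha(\theta))-\epsilon'\alpha(\theta)\big).$$

The last bracket comes from the prior and lies in $[-1,1]$. Consequently

$$\left|\frac{\Phi'(\theta)}{rD}-\sigma_j(\theta)+G(\theta)-G(\theta_j)\right|\le\frac2{rD}\le\frac1{16}.$$

Put $X=b_j(\theta-\theta_j)$, $\eta=h/4096$, and $q=rD/8$. Then

$$\frac{d\Phi}{dX}\ge2q\quad\text{for }X\le2\eta,\qquad\qquad\frac{d\Phi}{dX}\le-2q\quad\text{for }X\ge h.\tag{8}$$

Indeed, for $-h\le X\le2\eta$, (6) and (7) bound the derivative below by $rD(\frac38-\frac1{16}-\frac1{16})=2q$. For $d\ge h$ we have $|G(\theta)-G(\theta_j)|\ge4\min(d,1)/h$, which exceeds $|\sigma_j(\theta)|$ by at least 2. The same argument proves (8) for $\ln Z_T(\alpha(\theta))$ in place of $\Phi$.

For a function $\psi$ with $|\psi'|\le q$, let $\mathbf P_\psi$ and $\mathbf E_\psi$ refer to the density proportional to $e^{\Phi+\psi}$. By (8), this density grows by a factor of at least $e^{q\eta}$ when a point $X\le\eta$ is moved to $X+\eta$, or a point $X\ge2h$ to $X-\eta$. Therefore

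$$\mathbf P_\psi\{\eta\le X\le2h\}\ge1-2e^{-q\eta}\ge\tfrac12,\qquad\text{where }q\eta=\frac{\lceil R\rceil K}{2048}\ge4R.\tag{9}$$

We now recover $b_j$ from each task.

*Tuning.* The rates 0 and 1 have infinite loss. By (8), a rate with $X\le0$ loses at least $4q\eta>R$ more than the rate with $X=2\eta$. So every correct answer has $X>0$, and the sign of $\theta-\theta_j$ for that answer is $b_j$.

*Evaluation.* Consider also the continuation with $k+q$ changes in place of $k$, and let $\mathrm{Loss}'_T(\mathrm{AA})$ be the resulting loss. This modification multiplies the path sum by $e^{q\theta}$, so

$$\Delta:=\mathrm{Loss}_T(\mathrm{AA})-\mathrm{Loss}'_T(\mathrm{AA})-q\theta_j=\ln\mathbf E_0\,e^{q(\theta-\theta_j)}=-\ln\mathbf E_{q\theta}\,e^{-q(\theta-\theta_j)}.$$

Apply (9) to the first expectation if $b_j=1$, and to the second if $b_j=-1$. This gives $b_j\Delta\ge q\eta-\ln2>2R$. Estimates of the two losses within $R$ therefore determine $b_j$.

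*Prediction.* Replace the last $D+1$ trials by an unfinished race with threshold $\theta_j$. The posterior becomes $\mathbf P_\psi$ with $\psi=\theta+f_{\theta_j}$, and $|\psi'|\le D+1\le q$. At trial $T+1$ let the last runner predict 1 and all other experts predict 0.

The prediction of Fixed-Share with rate $\alpha$ is then within $\alpha$ of $u_D/(u_D+v_D)$, and $\gamma_{T+1}$ is the posterior mean of that prediction. On the event in (9) we have $\theta\le\theta_0+1$, $\alpha\le n/D^2$, and $|\theta-\theta_j|\ge\eta$. Lemma 2(a) gives

$$\left|\gamma_{T+1}-\frac{1+b_j}2\right|\le2e^{-K/2048}+\frac{8192}K+\frac n{D^2}.$$

Choose $K$, and then $C$, so that the right-hand side is less than $\frac12-\delta$. A prediction within $\delta$ now determines $b_j$.

*Counting.* Let $b$ be uniformly distributed, and let $M$ be the algorithm's state after the first phase. Given $M$ and the seed, we can guess any $b_j$ by running at most two continuations, with error probability at most $0.2$. Let $H$ be the binary entropy. Independence of the signs and Fano's inequality give

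$$S\ge I(b;M\mid\text{seed})\ge\sum_{j=1}^mI(b_j;M\mid\text{seed})\ge m(1-H(0.2))\ge m/4.\qquad\square$$

### 5.3. Proof of Theorem 2

We use Theorem 3, which is proved independently in the next subsection, and three classical facts.

- Interpolation at $\nu+1$ Chebyshev points has Lebesgue constant $O(\log(\nu+2))$ (Rivlin, 1990). Its error is therefore at most $O(\log(\nu+2))$ times the sum of the error in the data and the error of best uniform approximation of degree $\nu$.
- Consider the ellipse whose foci are the endpoints of an interval of length $L$ and whose major axis has length $L(\kappa+\kappa^{-1})/2$, where $\kappa>1$. A function analytic and bounded by $B$ inside it is within $2B\kappa^{-\nu}/(\kappa-1)$ of a polynomial of degree $\nu$ on the interval (Trefethen, 2013, Theorem 8.2).
- If $g$ is analytic in a disc with centre $y$ and radius $a$, then for $k\ge1$ its $k$th Taylor coefficient has modulus at most $2a^{-k}(\sup\operatorname{Re}g-\operatorname{Re}g(y))$. This is Carathéodory's inequality.

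*Stored values.* Step 4 of Algorithm A leaves the predictions unchanged and shifts all losses by the same number. By admissibility that number lies in $[0,T^2]$, so its register takes $O(\log T)$ bits. We may thus assume that $\max_ip_t(i)=1$.

All weights are then at most 1. At each trial the smallest weight is multiplied by at least the smallest entry of $A(\alpha)$. At the nodes, and throughout the cells, that entry is at least $T^{-O(1)}$. Hence at these points

$$-O(T\log T)\le\ln w_t(i,\alpha)\le0.\tag{10}$$

Each stored number therefore takes $O(\log T)$ bits. The update (1) is linear with non-negative coefficients, so it does not increase the largest error in the logarithms. The accumulated rounding error is $O(T^{-5})$.

*Large rates.* Consider a cell with centre $y$. The disc of radius $a(y)$ about $y$ lies in $\Pi$ if $n\ge3$, and in the right half-plane if $n=2$. By Theorem 3, $\ln w_t(i,\cdot)$ extends analytically to this disc. At its points $y'$,

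$$|\alpha|+|1-\alpha|=\frac{n-1+|y'|}{|n-1+y'|}\le2,$$

so $|w_t(i,\alpha)|\le2^T$ by Lemma 1(b). By (10) and Carathéodory's inequality, the Taylor polynomial of degree $\nu$ has error $O(2^{-\nu}T\log T)$ on the cell. For large $C_0$, step 1 therefore recovers $\ln w_t(i,\alpha)$ within $O(T^{-3})$.

*Small rates.* Let $n\ge3$ and $R=1$. Take the ellipse for $[0,\alpha_0]$ with $\kappa=1+T^{-1/4}$. Inside it,

$$|\alpha|+|1-\alpha|\le|\alpha|+|\alpha_0-\alpha|+1-\alpha_0\le1+\frac{\alpha_0(\kappa-1)^2}{2\kappa}\le1+\frac1T.$$

By Lemma 1(b), $|w_t(i,\alpha)|\le e\|w_t(i,\cdot)\|$ there. For large $C_0$, step 2 therefore has error $O(T^{-3})\|w_t(i,\cdot)\|$.

*Part (a).* The discarded end intervals have prior mass $O(T^{-3})$. Elsewhere the reconstruction error is $O(T^{-3})\|w_t(i,\cdot)\|$. By Lemma 1(a), every $W_t(i)$ is obtained with relative error $O(T^{-2})$. This gives the predictions and the loss.

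For tuning, maximize the reconstructed $Z_T(\alpha)$ over the retained range. Its error there is $O(T^{-3})\|Z_T(\cdot)\|$. By Lemma 1(c), discarding the end intervals raises the least loss by $O(T^{-2})$.

There are $O(T^{1/4}\log T)$ nodes if $n\ge3$ and $O(\log^2T)$ nodes if $n=2$, which gives the memory bounds.

*Part (b).* Let $C_1$ be a large constant. If $n=2$ or $R\le C_1\ln T$, the claim follows from (a). Otherwise keep the cells, and replace the nodes in $[0,\alpha_0]$ by

$$\frac{l^2R}{16T},\qquad l=1,\dots,\lceil2(T/R)^{1/4}\rceil.$$

The largest of these lies between $\alpha_0$ and $9/16$. If the best rate $\hat\alpha$ is at most $\alpha_0$, the first such node $\alpha\ge\hat\alpha$ satisfies $(\alpha-\hat\alpha)^2\le\alpha R/(4T)$. By Lemma 1(c), its excess loss is at most $4R/7$. If $\hat\alpha>\alpha_1$, the excess loss of $\alpha_1$ is $O(T^{-2})$.

We know $\mathrm{Loss}_T(\alpha)$ within $O(T^{-3})$ at the new nodes and on $[\alpha_0,\alpha_1]$. The candidate with the least estimated loss therefore solves tuning. By Lemma 1(a), its estimated loss is within $4R/7+\ln T+O(1)\le R$ of $\mathrm{Loss}_T(\mathrm{AA})$, which solves evaluation. The memory used is $O(((T/R)^{1/4}+\log T)\log^2T)$. □

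### 5.4. Proof of Theorem 3

We show by induction on $t$ that $\operatorname{Re}\big(w_t(i,\alpha)\overline{w_t(j,\alpha)}\big)>0$ for all $i\ne j$. This holds for $t=0$, and it implies that no weight vanishes.

Put $v_i=p_t(i)w_{t-1}(i,\alpha)$. Then $v\ne0$ and $\operatorname{Re}(v_i\bar v_j)\ge0$ for all $i,j$. Hence $Z_t(\alpha)=\sum_iv_i\ne0$. Dividing $v$ by this sum preserves these inequalities, so assume that $\sum_iv_i=1$. The new weights are then a common non-zero multiple of the numbers $1+(y-1)v_i$.

Fix $i\ne j$ and put $s=v_i+v_j$. Since $1-s$ is the sum of the remaining coordinates, $\operatorname{Re}\big(s\,\overline{(1-s)}\big)\ge0$. Equivalently, $|s-\frac12|\le\frac12$. Therefore

$$\begin{aligned}\operatorname{Re}\Big[(1+(y-1)v_i)\overline{(1+(y-1)v_j)}\Big]&=1+\operatorname{Re}\big((y-1)s\big)+|y-1|^2\operatorname{Re}(v_i\bar v_j)\\&\ge\frac{1+\operatorname{Re}y-|y-1|}2,\end{aligned}$$

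which is positive on $\Pi$. If $n=2$, then $s=1$ and the same expression is at least $\operatorname{Re}y$. This completes the induction.

Now let $n\ge3$, $g>0$, and $D\ge3$. Pin the first trial to expert 1. In the next $D-1$ trials let the runner alternate $2,1,2,\dots$. Give the runner and expert 3 likelihoods in the ratio $g:1$, and give all others likelihood zero. Pin trial $D+1$ to expert 3. Then $Z_{D+1}(\alpha)$ is a positive constant times

$$(y+n-1)^{-D}(M^D)_{21},\qquad M=\begin{pmatrix}g&g\\1&y\end{pmatrix}.$$

If $M$ has distinct eigenvalues $\lambda_\pm$, then $(M^D)_{21}=(\lambda_+^D-\lambda_-^D)/(\lambda_+-\lambda_-)$. This vanishes when $\lambda_+/\lambda_-=e^{\pm2\pi\mathrm i/D}$. In terms of the trace and determinant, that condition reads

$$(g+y)^2=4\cos^2(\pi/D)\,g(y-1).$$

As $D\to\infty$, the roots of this quadratic tend to $g\pm2\mathrm i\sqrt g$. These points, together with their limit 0, make up the boundary of $\Pi$. □

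### 5.5. Proof of Theorem 4

We combine the information transfer method of Pătraşcu and Demaine (2006), applied to on-line convolution by Clifford and Jalsenius (2011), with a rank argument in the manner of Abelson (1980).

*Removing the branches.* All outcomes are 1, so the input is $(p_t(i))\in\,]0,1[^{\,nT}$ and $\gamma_t=Z_t/Z_{t-1}$. The *trace* of a run lists its instructions, addresses, results of comparisons, and integer parts. There are countably many traces. It is therefore enough to prove the bound for each trace that occurs on a non-null set of inputs.

Fix such a trace. Delete its branches and replace its integer parts by constants. The result is a straight-line program that is analytic on an open set containing those inputs. Some open box $B$ within this set and within $]0,1[^{\,nT}$ contains a non-null set of them. A non-zero analytic function on a box vanishes only on a null set, so the straight-line program is correct throughout $B$.

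Let $I=\{t_0+1,\dots,t_1\}$ and $J=\{t_1+1,\dots,t_2\}$ be adjacent blocks of $\ell\ge2$ trials each. Let $N$ count the operands used during $J$ that were received or computed during $I$. We will prove that

$$N\ge(n-1)(\ell-2)-1.\tag{11}$$

Write $x$ and $x'$ for the inputs of $I$ and $J$. We estimate the rank of the Jacobian, with respect to $x$, of the moments

$$\mu_{ik}=\int w_{t_1}(i,\alpha)(1-\alpha)\alpha^k\,\pi(d\alpha),\qquad1\le i\le n,\quad0\le k\le\ell-2.$$

*The rank is at most $N+1$ throughout $B$.* Fix the inputs before $I$, and let $g(x)\in\mathbb R^N$ be the operands just counted. Since $Z_{t_2}/Z_{t_1}=\prod_{t\in J}\gamma_t$, we have

$$Z_{t_2}(x,x')=Z_{t_1}(x)\,\Psi(g(x),x')$$

for an analytic function $\Psi$. For fixed $x$, the gradient $\nabla_xZ_{t_2}(x,x')$ thus lies in the span $V$ of $\nabla Z_{t_1}(x),\nabla g_1(x),\dots,\nabla g_N(x)$, for all $x'$ in an open box. This gradient is a polynomial in $x'$, so all its coefficients lie in $V$. It remains to express each $\mu_{ik}$ as a fixed linear combination of the coefficients of $Z_{t_2}$, viewed as a polynomial in $x'$.

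For (1), take a sequence of experts on $J$ that starts at $i$ and has $l$ switches, where $0\le l\le\ell-1$. The corresponding monomial has coefficient

$$\int w_{t_1}(i,\alpha)\left(\frac\alpha{n-1}\right)^l(1-\alpha)^{\ell-1-l}\,\pi(d\alpha).$$

For (2), a product of $l$ of the variables $p_t(i)$, $t\in J$, where $1\le l\le\ell$, has coefficient

$$\int w_{t_1}(i,\alpha)(1-\alpha)^l(\alpha/2)^{\ell-l}\,\pi(d\alpha).$$

In either case the span of the polynomials multiplying $w_{t_1}(i,\alpha)$ contains $(1-\alpha)\alpha^k$ for all $k\le\ell-2$. Hence every $\nabla\mu_{ik}$ lies in $V$.

*The rank is at least $(n-1)(\ell-2)$ somewhere in $B$.* The minors of the Jacobian are polynomials in the inputs. It therefore suffices to find one point with this rank, inside $B$ or not.

Set $p_t(i)=1/2$ for all $i$ and $t\le t_0+2$, and set $p_t(1)=1/2$ throughout $I$. This leaves $(n-1)(\ell-2)$ free variables in $I$. The weights $w_{t_0+2}(i,\alpha)$ all equal the same positive constant, so $w_{t_1}(i,\cdot)$ has degree at most $\ell-2$. The moments $\mu_{ik}$ determine these polynomials, because the Gram matrix of $1,\alpha,\dots,\alpha^{\ell-2}$ under $(1-\alpha)\pi(d\alpha)$ is positive definite.

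For (2), factorizing $w_{t_1}(i,\cdot)$ determines the free variables of expert $i$ up to order.

For (1), the matrix $A(\alpha)$ is invertible except at $\alpha^*=(n-1)/n$. So $w_t$ determines the polynomial vector $\operatorname{diag}(p_t)w_{t-1}$. At $\alpha^*$ the entries of $w_{t-1}$ are equal and positive, so we can read off the ratios $p_t(i)/p_t(1)$. This determines $p_t$ and then $w_{t-1}$. Working backwards, we recover all the free variables.

In both cases the map from the free variables to the moments has finite fibres. By the constant rank theorem, its Jacobian has rank $(n-1)(\ell-2)$ at some point. This proves (11).

*Summation.* Apply (11) to the two halves of every dyadic block of $2\ell$ trials, for $\ell=2,4,\dots,T/2$. Each use of an operand is counted at most once, namely for the smallest dyadic block containing both its creation and that use. An instruction has at most two operands. The number of instructions is therefore at least

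$$\frac12\sum_\ell\frac T{2\ell}\big((n-1)\ell-(2n-1)\big)\ge\frac{(n-1)T(\log_2T-1)}4-\frac{(2n-1)T}4\ge\frac{n-1}4T\log_2T-nT.\qquad\square$$

## 6. Further research

### 6.1. Other games and strategies

The races in Section 5.2 eliminate an expert in a single trial, which a bounded loss function does not allow. It would be interesting to know whether Theorem 1 extends to the square loss. Another open case is that of Vovk's Strategies 6 and 7, in which the probability of a switch depends on the loss just suffered.

### 6.2. Optimality

Theorems 1 and 2 differ by logarithmic factors, and we have not determined the memory needed when $n$ grows with $T$. For exact computation with fixed $n$, the total time lies between the orders $T\log T$ and $T\log^2T$.

## References

Abelson, H. (1980). Lower bounds on information transfer in distributed computations. *J. ACM, 27*, 384–392.

Barvinok, A. (2016). *Combinatorics and complexity of partition functions*. Cham: Springer.

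Clifford, R., & Jalsenius, M. (2011). Tight cell-probe bounds for online integer multiplication and convolution. arXiv:1101.0768.

de Rooij, S., & van Erven, T. (2009). Learning the switching rate by discretising Bernoulli sources online. *Proceedings of the 12th International Conference on Artificial Intelligence and Statistics* (pp. 432–439).

Ghulghazaryan, R.G., & Ananikian, N.S. (2003). Partition function zeros of the one-dimensional Potts model: The recursive method. *J. Phys. A, 36*. arXiv:cond-mat/0204424.

Han, G., & Marcus, B. (2006). Analyticity of entropy rate of hidden Markov chains. *IEEE Trans. Inform. Theory, 52*, 5251–5266.

Herbster, M., & Warmuth, M.K. (1998). Tracking the best expert. *Machine Learning, 32*, 151–178.

Jouanne, V., Santoni, M.L., & Scullin, M.L. (2026). Online portfolio selection with regret $O(d\log T)$ in memory and time per round independent of $T$. arXiv:2612.38058.

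Koolen, W.M., & de Rooij, S. (2013). Universal codes from switching strategies. *IEEE Trans. Inform. Theory, 59*. arXiv:1311.6536.

Kremer, I., Nisan, N., & Ron, D. (1999). On randomized one-round communication complexity. *Computational Complexity, 8*, 21–49.

Monteleoni, C., & Jaakkola, T. (2003). Online learning of non-stationary sequences. *Advances in Neural Information Processing Systems 16*.

Orabona, F. (2026). Optimal priors for betting tests with bounded payoffs: An exact expected-time characterization. arXiv:2610.25821.

Pătraşcu, M., & Demaine, E.D. (2006). Logarithmic lower bounds in the cell-probe model. *SIAM J. Comput., 35*, 932–963.

Peng, B., & Rubinstein, A. (2023). Near optimal memory-regret tradeoff for online learning. *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science*.

Rivlin, T.J. (1990). *Chebyshev polynomials* (2nd ed.). New York: Wiley.

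Srinivas, V., Woodruff, D.P., Xu, Z., & Zhou, S. (2022). Memory bounds for the experts problem. *Proceedings of the 54th ACM Symposium on Theory of Computing*.

Trefethen, L.N. (2013). *Approximation theory and approximation practice*. Philadelphia: SIAM.

Volf, P.A.J., & Willems, F.M.J. (1998). Switching between two universal source coding algorithms. *Proceedings of the Data Compression Conference* (pp. 491–500).

Vovk, V. (1999). Derandomizing stochastic prediction strategies. *Machine Learning, 35*, 247–282.
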